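# Exact Step Size Conditions for Subband Adaptive Iterative Shrinkage/Thresholding in Deconvolution

Claude

*Autonomous unpublished manuscript*

***Abstract*—The subband adaptive iterative shrinkage/thresholding algorithm requires a diagonal operator, constant on each subband, that dominates the Gram operator of the problem. For general wavelets, the available conditions are either only sufficient or involve a matrix whose size is exponential in the number $J$ of filter bank stages. For a time-invariant distortion and a decimated iterated filter bank, we give a necessary and sufficient condition in the form of a recursion over the stages. For FIR filters in one dimension, we show that the admissible set is described exactly by $J$ linear matrix inequalities of polynomial size. For rational FIR filters and a class of eigenvalue costs, steps that are optimal to within $\delta$ can then be computed in time polynomial in $J$ and $\log(1/\delta)$. In any fixed dimension the same holds up to a further factor $1+\epsilon$, in time that is also polynomial in $1/\epsilon$. Finally, for every Daubechies wavelet we construct distortions for which the row sum rule of Bayram and Selesnick loses a factor exponential in $J$ in the coarsest subbands.**

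***Index Terms*—Deconvolution, iterated filter bank, majorization, semidefinite programming, subband adaptive, thresholding.**

## I. Introduction

Suppose that $y$ is a noisy observation of $Hx$, where $H$ is a linear time-invariant (LTI) distortion, and that $x$ has a sparse expansion in a wavelet frame with synthesis operator $T$. A common estimate of $x$ is $T\hat{\mathbf c}$, where $\hat{\mathbf c}$ minimizes

$$\Phi(\mathbf c)=\|y-HT\mathbf c\|_2^2+\lambda\|\mathbf c\|_1,\qquad \lambda>0. \tag{1}$$

Let the frame have $K$ subbands, so that $T=[T_1\ \cdots\ T_K]$, and set $A=T^*H^*HT$. For $\alpha=(\alpha_1,\dots,\alpha_K)$, let $\Lambda_\alpha$ multiply subband $i$ by $\alpha_i$. The subband adaptive iterative shrinkage/thresholding algorithm [1], [2], [3] uses the step $1/\alpha_i$ in subband $i$.

*Algorithm 1 (SISTA):* Given $\alpha>0$ and an initial $\mathbf c$, repeat:

1. Set $\mathbf c:=\mathbf c+\Lambda_\alpha^{-1}T^*H^*(y-HT\mathbf c)$.
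2. Soft threshold subband $i$ at the level $\lambda/(2\alpha_i)$, for $i=1,\dots,K$.

We call $\alpha$ *admissible* if $\Lambda_\alpha-A\succeq0$, and *strictly admissible* if $\Lambda_\alpha-A\succeq\theta I$ for some $\theta>0$. For admissible $\alpha$, SISTA is a majorization-minimization method, and smaller entries give a better asymptotic rate [1]. Bayram and Selesnick [1, Prop. 3] showed that $\alpha$ is strictly admissible if

$$\alpha_i>\sum_{l=1}^K\|S_{i,l}\|\quad\text{for all } i,\qquad S_{i,l}=T_i^*H^*HT_l. \tag{2}$$

They derived this from the sufficient condition $\operatorname{diag}(\alpha)\succ\mathbf B$, where $\mathbf B=(\|S_{i,l}\|)_{i,l}$. They also gave an exact test [1, Prop. 4], based on the polyphase matrix of the whole transform. For $J$ stages with decimation by $q$ in each of $d$ coordinates, that matrix has at least $q^{dJ}$ rows and must be examined at every frequency.

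In this paper we show that exactness does not require an object of this size.

- Strict admissibility is equivalent to $J$ small frequency domain inequalities. For periodic signals with $N$ samples they can be checked in $O(N)$ operations (Prop. 1).
- For $d=1$ and FIR filters of order $r$, the admissible set is exactly the projection of the solution set of $J$ linear matrix inequalities (LMIs) of size $O(qrK)$, with no frequency variable (Prop. 2). This is our main result.
- For rational FIR filters, a class of eigenvalue costs can be minimized over the admissible set in time polynomial in $J$. The dependence on the accuracy is polylogarithmic for $d=1$ and polynomial for any fixed $d$ (Props. 3 and 4).
- For every Daubechies wavelet there are FIR distortions for which (2) loses a factor exponential in $J$ in the coarsest subbands, and the test based on $\mathbf B$ loses a factor of order $J$. The latter order is the worst possible (Prop. 5).

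### A. Prior Work

Coefficient dependent steps were suggested by Daubechies, Defrise and De Mol [2]. Vonesch and Unser [3] determined them for the Shannon wavelet, whose subbands do not interact, and [1] treated general filter banks. Zhang and Kingsbury [4] later obtained tighter sufficient bounds. Their paper and [1] are the closest to ours. Subband dependent steps are also used in the accelerated method of Guerquin-Kern *et al.* [5]. For linear convergence of iterative soft thresholding without assumptions on the operator, see [6].

For a general matrix, the design of a diagonal majorizer or preconditioner is a semidefinite program; see McGaffin and Fessler [7] and Qu *et al.* [8]. These methods work with $A$, or with products by $A$, so their cost here is at least proportional to $q^{dJ}$. We do not know of an earlier exact description of the admissible set, or an optimal selection method, of complexity polynomial in $J$.

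Several of our tools are borrowed. Eliminating wavelet details by Schur complements is the basic step of multiresolution homogenization [9], [10], and Prop. 1 is an application of it. Prop. 2 combines nested dissection [11] with the storage functions that Willems used for the Kalman–Yakubovich–Popov (KYP) lemma [12]. It treats identical blocks only once, as is done for hierarchically defined graphs [13]. Prop. 3 uses the classical estimate of a norm by the trace of a power.

### B. Outline

Section II fixes the setting and relates admissibility to convergence. Section III gives three methods for describing the admissible set. Section IV uses them to select $\alpha$. Section V compares the exact condition with the rules of [1], and Section VI concludes.

## II. Admissibility and Convergence

Signals are real and square summable on $\mathbb Z^d$, and $q\ge2$ is an integer. The operator $T$ maps $\mathbf c=(c_1,\dots,c_J)$ to $x_0$ through

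$$x_{j-1}(t)=\sum_{k}\big[g_j(t-qk)\,x_j(k)+f_j(t-qk)\,c_j(k)\big],\qquad j=J,\dots,1. \tag{3}$$

Here $c_j(k)\in\mathbb R^{m_j}$ holds the subbands that enter at stage $j$, so $K=\sum_j m_j$. The vector $x_j(k)\in\mathbb R^{n_j}$ holds the channels that are decomposed further, with $n_0=1$, $n_J=0$ and $n_j\le K$. In particular, the last lowpass subband is part of $c_J$. The filters $g_j,f_j$ are matrix valued.

We assume throughout that the frequency responses $G_j,F_j,H$ are bounded and that each stage $(x_j,c_j)\mapsto x_{j-1}$ is onto. The latter holds for every perfect reconstruction filter bank. The model covers critically sampled, double-density and dual-tree wavelet transforms, as well as wavelet packets.

We write $M[v]=\langle Mv,v\rangle$ and $Q(\mathbf c)=(\Lambda_\alpha-A)[\mathbf c]$. The diagonal matrix $\Lambda_j$ holds the entries of $\alpha$ that belong to stage $j$. For $\tau\ge0$, set

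$$\sigma(\tau)=\Big\|\sum_{i=1}^K\tau_i\,HT_iT_i^*H^*\Big\|. \tag{4}$$

This function is convex and nondecreasing. Since $\sigma(1/\alpha)=\|HT\Lambda_\alpha^{-1/2}\|^2$, a vector $\alpha>0$ is admissible if and only if $\sigma(1/\alpha)\le1$.

If $2\alpha$ is strictly admissible, then SISTA converges to a minimizer of (1). This is the convergence theorem of [14], applied to the variable $\Lambda_\alpha^{1/2}\mathbf c$. Apart from boundary cases, the condition is also necessary. We include the argument, which uses the two-step energy of symmetric threshold networks [15], only to show that the admissible set is the right object to compute.

*Lemma 1:* If $\alpha>0$ and $2\alpha$ is not admissible, then for every $y$ and $\lambda$ there is a starting point from which SISTA does not converge in norm.

*Proof:* Consider the symmetric function

$$\mathcal E(\mathbf c,\mathbf c')=\Lambda_\alpha[\mathbf c]+\Lambda_\alpha[\mathbf c']-2\langle\mathbf c,(\Lambda_\alpha-A)\mathbf c'\rangle-2\langle y,HT(\mathbf c+\mathbf c')\rangle+\lambda\|\mathbf c\|_1+\lambda\|\mathbf c'\|_1.$$

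The iterate $\mathbf c^{k+1}$ minimizes $\mathcal E(\cdot,\mathbf c^k)$, so $\mathcal E(\mathbf c^{k+1},\mathbf c^k)$ is nonincreasing. If $\mathbf c^k\to\mathbf c$, its limit is at least $2\|HT\mathbf c\|^2-4\langle y,HT\mathbf c\rangle\ge-2\|y\|^2$.

Take a finitely supported $\mathbf v$ with $(2\Lambda_\alpha-A)[\mathbf v]<0$, and start from $\mathbf c^0=t\mathbf v$. Then

$$\mathcal E(\mathbf c^1,\mathbf c^0)\le\mathcal E(-t\mathbf v,t\mathbf v)=2t^2(2\Lambda_\alpha-A)[\mathbf v]+2\lambda t\|\mathbf v\|_1,$$

which is less than $-2\|y\|^2$ for large $t>0$. ∎

By the *FIR case* we mean that all filters, including the impulse response of $H$, are supported in $\{0,\dots,r\}^d$, with $r\ge1$. In that case, let $\Gamma\ge2$ be the least integer that bounds the sum of the absolute values of all filter coefficients, and put $a=\Gamma^{2J+2}$. Each stage, and $H$, has norm at most $\Gamma$. Hence

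$$\|x_j\|^2\le a\|\mathbf c\|^2,\qquad\|Hx_0\|^2\le a\|(c_1,\dots,c_j,x_j)\|^2,\qquad \|A\|\le a. \tag{5}$$

*Polynomial time* will mean a number of bit operations polynomial in $J$, $K$, $r$ and the bit length of the data, for fixed $q$ and $d$.

## III. The Admissible Set for a Deconvolution Problem

### A. Method I: Elimination of the Subbands

Upsampling by $q$, filtering by $X$ and downsampling by $q$ is an LTI operation, with frequency response

$$(\downarrow X)(\omega)=q^{-d}\sum_{s\in\{0,\dots,q-1\}^d}X\Big(\frac{\omega+2\pi s}{q}\Big).$$

Starting from $W_0=|H|^2$, define

$$\begin{gathered}U_j=\downarrow(G_j^*W_{j-1}G_j),\quad Y_j=\downarrow(F_j^*W_{j-1}G_j),\quad Z_j=\downarrow(F_j^*W_{j-1}F_j),\\ W_j=U_j+Y_j^*(\Lambda_j-Z_j)^{-1}Y_j.\end{gathered} \tag{6}$$

*Proposition 1:* The vector $\alpha$ is strictly admissible if and only if, successively for $j=1,\dots,J$, there is $\theta_j>0$ such that $\Lambda_j-Z_j(\omega)\succeq\theta_jI$ almost everywhere.

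The same holds for periodic signals with $N$ samples whose period in each coordinate is a multiple of $q^J$, with $\omega$ restricted to the DFT grid of each stage. For fixed $q,d$ and bounded $m_j,n_j$, the test then takes $O(N)$ arithmetic operations, given the sampled frequency responses.

*Proof:* Consider the quadratic form

$$Q_j(c_{j+1},\dots,c_J)=\sum_{l>j}\Lambda_l[c_l]-W_j[x_j].$$

Then $Q_0=Q$, and $Q_J$ has no variables. Put $R_j=\Lambda_j-Z_j$. If $c_l=0$ for all $l>j$, then $x_j=0$ and $Q_{j-1}=R_j[c_j]$. So $R_j$ is uniformly positive whenever $Q_{j-1}$ is.

Suppose now that $R_j$ is uniformly positive. Then $W_j$ is bounded. Substituting (3) and completing the square gives

$$Q_{j-1}=R_j\big[c_j-R_j^{-1}Y_jx_j\big]+Q_j. \tag{7}$$

Since $x_j$ depends only on $c_{j+1},\dots,c_J$, the substitution $c_j\mapsto c_j-R_j^{-1}Y_jx_j$ is unit triangular, bounded and boundedly invertible. Hence $Q_{j-1}$ is uniformly positive if and only if $Q_j$ is. The equivalence follows by induction.

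In the periodic case the argument is unchanged, and stage $j$ costs $O(Nq^{-d(j-1)})$ operations. ∎

In the periodic case, (7) also shows that for strictly admissible $\alpha$,

$$\det(\Lambda_\alpha-A)=\prod_{j=1}^J\prod_\omega\det\big(\Lambda_j-Z_j(\omega)\big). \tag{8}$$

For a two-channel orthonormal filter bank with lowpass filter $G$, the modulation matrix is unitary. Therefore $U_jZ_j-|Y_j|^2=W_{j-1}(\omega/2)W_{j-1}(\omega/2+\pi)$. If we eliminate the two subbands of the last stage one after the other, the test becomes scalar.

*Algorithm 2 (Exact Test for an Orthonormal Dyadic DWT):* Let $\alpha_j$ belong to the highpass subband of stage $j$, and $\alpha_{J+1}$ to the lowpass subband. Set $W=|H|^2$ and $\mu=|G|^2/2$.

1. Repeat for $j=1,\dots,J$:
   - Set $w=W(\omega/2)$ and $w'=W(\omega/2+\pi)$.
   - Set $U=\mu(\omega/2)w+(1-\mu(\omega/2))w'$ and $Z=w+w'-U$.
   - Reject unless $\alpha_j>\operatorname{ess\,sup}Z$.
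   - Set $W:=(\alpha_jU-ww')/(\alpha_j-Z)$.
2. Accept if and only if $\alpha_{J+1}>\operatorname{ess\,sup}W$.

### B. Method II: Elimination of Blocks of Samples

On $\mathbb Z^d$, one value of $W_j$ depends on $q^{dj}$ values of $H$. To remove this growth we work in the time domain. In this subsection $d=1$, and we are in the FIR case.

We split $Q$ into contributions of blocks of length $q^j$. Define

$$e_0(\nu)=-|(Hx_0)(\nu)|^2,\qquad e_j(\nu)=\Lambda_j[c_j(\nu)]+\sum_{i=0}^{q-1}e_{j-1}(q\nu+i). \tag{9}$$

For every $j$,

$$Q(\mathbf c)=\sum_{\nu\in\mathbb Z}e_j(\nu)+\sum_{l>j}\Lambda_l[c_l]. \tag{10}$$

In (3), only the terms with $0\le t-qk\le r$ contribute. Since $q\ge2$, the samples $x_{j-1}(t)$ with $q\nu-r\le t<q(\nu+1)$ are linear functions of $x_j(k),c_j(k)$ with $\nu-r\le k\le\nu$. By induction, $e_j(\nu)$ is a quadratic form, with coefficients independent of $\nu$, in the samples

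$$x_j(\nu-r),\dots,x_j(\nu)\quad\text{and}\quad c_l(k),\ \ 1\le l\le j,\ \ \nu q^{j-l}-r\le k<(\nu+1)q^{j-l}. \tag{11}$$

There are exponentially many of these samples, but few of them are shared with other blocks. We use three short vectors, in each of which a repeated sample is listed once.

- The *cut* $s_j(\nu)$ consists of the $c_l(k)$ with $1\le l\le j$ and $\nu q^{j-l}-r\le k<\nu q^{j-l}$.
- The *boundary* $b_j(\nu)$ consists of $s_j(\nu)$, $s_j(\nu+1)$ and $x_j(\nu-r),\dots,x_j(\nu)$.
- The vector $z_j(\nu)$ consists of $s_{j-1}(q\nu),\dots,s_{j-1}(q\nu+q)$ and the $x_j(k),c_j(k)$ with $\nu-r\le k\le\nu$.

The vector $z_j(\nu)$ has at most $2(q+1)rK$ entries. It contains $b_j(\nu)$, and it determines $b_{j-1}(q\nu+i)$, $0\le i<q$, linearly through (3).

Let $V_0$ be the fixed symmetric matrix with $V_0[b_0(\nu)]=e_0(\nu)$. Let $V_1,\dots,V_{J-1}$ and $P$ be unknown symmetric matrices, and abbreviate

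$$V_J[b_J(\nu)]=P[s_J(\nu+1)]-P[s_J(\nu)].$$

For $j=1,\dots,J$, consider the condition

$$\Lambda_j[c_j(0)]+\sum_{i=0}^{q-1}V_{j-1}[b_{j-1}(i)]-V_j[b_j(0)]\ \ge\ 0\quad\text{for every value of }z_j(0). \tag{12}$$

This is an LMI in $(\alpha,V_1,\dots,V_{J-1},P)$ of size at most $2(q+1)rK$. Its coefficients are polynomials of degree at most four in the filter coefficients. For $J=1$ it is the KYP inequality. We say that (12) holds *with slack* $\eta$ if its left side is at least $-\eta\|z_j(0)\|^2$.

*Proposition 2:* Let $d=1$ and let the filters be FIR. Then $\alpha\in\mathbb R^K$ is admissible if and only if there exist $V_1,\dots,V_{J-1},P$ that satisfy the $J$ inequalities (12). Moreover:

(i) If all of (12) hold with slack $\eta\ge0$, then $Q(\mathbf c)\ge-2J(r+1)a\eta\|\mathbf c\|^2$.

(ii) If $\Lambda_\alpha-A\succeq\theta I$ with $\theta>0$, then $V_1,\dots,V_{J-1},P$ can be chosen with norms at most $M+M^2/\theta$, where $M=a+\max_i\alpha_i$.

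The proof uses a standard fact about partial minimization.

*Lemma 2:* Let $E(u,b)$ be a bounded quadratic form, with $u$ in a real Hilbert space and $b\in\mathbb R^n$. If $v(b)=\inf_uE(u,b)$ is finite for every $b$, then $v$ is a quadratic form. If in addition $|E(u,b)|\le M\|(u,b)\|^2$ and $E(u,0)\ge\theta\|u\|^2$, then $|v(b)|\le(M+M^2/\theta)\|b\|^2$.

*Proof:* In the identity

$$E(u+u',b+b')+E(u-u',b-b')=2E(u,b)+2E(u',b'),$$

take the infimum over $(u,u')$. This shows that $v$ satisfies the parallelogram law. The function $v(b)-E(0,b)$ is a finite infimum of affine functions, so it is concave and continuous. A continuous function that satisfies the parallelogram law is a quadratic form. The bound follows from $v(b)\le E(0,b)$ and $E(u,b)\ge\theta\|u\|^2-2M\|u\|\|b\|-M\|b\|^2$. ∎

*Proof of Prop. 2:* We first prove (i), whose case $\eta=0$ is the sufficiency. Let $\mathbf c$ be finitely supported. Apply (12) to the vector $z_j(\nu)$, and sum over all $\nu$ and $j$. The terms in $V_1,\dots,V_{J-1}$ cancel, and the terms in $P$ telescope to zero. What remains is

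$$Q(\mathbf c)\ge-\eta\sum_{j=1}^J\sum_\nu\|z_j(\nu)\|^2.$$

The entries of $z_j(\nu)$ are among the samples (11). For fixed $j$, each sample therefore occurs for at most $r+1$ values of $\nu$. By (5), the inner sum is at most $(r+1)(\|\mathbf c\|^2+\|x_j\|^2)\le2(r+1)a\|\mathbf c\|^2$. This gives (i) for finitely supported $\mathbf c$, and by density for all $\mathbf c$.

For the converse, suppose that $Q\ge0$. Since the stages are onto, $(c_1,\dots,c_j,x_j)$ takes all square summable values as $\mathbf c$ varies. We may thus treat these signals as free variables.

Call the samples of (11) that are not in $b_j(\nu)$ the *interior* of block $(j,\nu)$. They are the $c_l(k)$ with $l\le j$ and

$$\nu q^{j-l}\le k<(\nu+1)q^{j-l}-r.$$

By (11), they occur in no $e_j(\nu')$ with $\nu'\ne\nu$, and in no boundary $b_j(\nu')$. By (10), they enter $Q$ only through $e_j(\nu)$.

For $1\le j<J$, let $V_j[b]$ be the infimum of $e_j(0)$ over the interior samples, given $b_j(0)=b$. We have $e_j(0)\ge-(Q-e_j(0))$, and the right side does not depend on the interior samples. So the infimum is finite, and it is a quadratic form by Lemma 2. By shift invariance, $V_j[b_j(\nu)]$ is the corresponding infimum of $e_j(\nu)$ for every $\nu$.

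To define $P$, put $e_-(\nu)=\sum_{\nu'<\nu}e_J(\nu')$. The form $e_-(0)$ depends on $s_J(0)$ and on the *remote* samples $c_l(k)$, $k<-r$. The remote samples do not occur in $Q-e_-(0)$. Hence the infimum $P[s]$ of $e_-(0)$ over them, given $s_J(0)=s$, is again a finite quadratic form. By shift invariance,

$$P[s_J(1)]\le e_-(1)=e_-(0)+e_J(0).$$

Neither $s_J(1)$ nor $e_J(0)$ involves remote samples. Taking the infimum over them gives $P[s_J(1)]\le P[s_J(0)]+e_J(0)$.

We now know that $e_j(0)\ge V_j[b_j(0)]$ for all $\mathbf c$ and all $j=1,\dots,J$. By (9), this reads

$$\Lambda_j[c_j(0)]+\sum_{i=0}^{q-1}e_{j-1}(i)\ge V_j[b_j(0)].$$

For $j=1$ this is already (12). For $j>1$, take the infimum over the interiors of the blocks $(j-1,i)$, $0\le i<q$. These sets of samples are disjoint. Each affects only its own term $e_{j-1}(i)$, and none affects $z_j(0)$. Each $e_{j-1}(i)$ is therefore replaced by $V_{j-1}[b_{j-1}(i)]$. Since $z_j(0)$ is arbitrary, we obtain (12).

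For (ii), note that by (5) the forms $e_j(0)$ and $e_-(0)$ are bounded by $M$ times the squared norm of their variables. If only the interior (respectively, remote) samples of $\mathbf c$ are nonzero, the form equals $Q(\mathbf c)\ge\theta\|\mathbf c\|^2$. Lemma 2 gives the bound. ∎

In [1, Sec. VI], the stated aim in choosing $\alpha$ is to make the spectral radius $\rho(I-\Lambda_\alpha^{-1}A)$ small. This problem now has an exact formulation of polynomial size.

*Corollary 1:* Under the hypotheses of Prop. 2, suppose that $A$ is invertible. The infimum of $\rho(I-\Lambda_\alpha^{-1}A)$ over admissible $\alpha$ is $1-1/\kappa^*$, where $\kappa^*$ is the value of a semidefinite program with $2J$ constraints of size at most $2(q+1)rK$.

*Proof:* The infimum is $1-1/\kappa^*$ with $\kappa^*=\inf\{\kappa:A\preceq\Lambda_\alpha\preceq\kappa A\text{ for some }\alpha\}$. The equivalence in Prop. 2 uses no sign property of $\Lambda_j$ or $e_0$. Hence $\Lambda_\alpha\preceq\kappa A$ is described by a second copy of (12), with $(\Lambda_j,V_0)$ replaced by $(-\Lambda_j,-\kappa V_0)$. This copy is linear in $\kappa$ and the other unknowns. ∎

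### C. Method III: Power Series Form of the Recursion

For $d\ge2$, the boundary of a block has exponentially many samples, and Method II loses its advantage. We return to (6) and run it on power series.

*Proposition 3:* Let the filters be FIR with rational coefficients, and let $\epsilon\in(0,1]$ be rational. There is a convex, nondecreasing function $\psi$ of $\tau\ge0$, with $\sigma\le\psi\le(1+\epsilon)\sigma$, such that for rational $\tau>0$ the inequality $\psi(\tau)\le1$ can be decided in polynomial time, with polynomial dependence on $1/\epsilon$.

*Proof:* Put $n=\lceil26dr/\epsilon\rceil$ and $N=(nq^J)^d$. Let $\mathbf X$ be the $N\times N$ matrix of the operator in (4), acting on signals of period $nq^J$ in each coordinate. We will not form this matrix.

Let $\Pi(\omega)$ be the polyphase matrix of $HT\Lambda_\tau^{1/2}$ for blocks of side $q^J$. The support count (11), applied in each coordinate, shows that $\Pi$ is a trigonometric polynomial of degree at most $r$ in each variable. The number $\sigma(\tau)$ is the maximum of $\|\Pi(\omega)\|^2$ over all $\omega$, and $\|\mathbf X\|$ is its maximum over $(2\pi/n)\mathbb Z^d$. By Bernstein's inequality, each partial derivative of $\Pi$ has norm at most $r\sqrt{\sigma(\tau)}$. Therefore

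$$(1-\epsilon/4)\,\sigma(\tau)\le(1-\pi dr/n)^2\sigma(\tau)\le\|\mathbf X\|\le\sigma(\tau).$$

Choose an integer $k=O(\epsilon^{-1}\log N)$ with $N^{1/k}\le1+\epsilon/4$, and set

$$\psi(\tau)=\frac{(\operatorname{tr}\mathbf X^k)^{1/k}}{1-\epsilon/4}.$$

The numerator is a Schatten norm of a nonnegative combination of positive semidefinite matrices. Hence $\psi$ is convex and nondecreasing. The numerator lies between $\|\mathbf X\|$ and $N^{1/k}\|\mathbf X\|$, so $\sigma\le\psi\le(1+\epsilon)\sigma$. It remains to compute the rational number $\operatorname{tr}\mathbf X^k$.

Take $\alpha=1/\tau$, write $\Theta_j=\Lambda_j^{-1}$, and replace $H$ by $\sqrt\zeta H$, so that $W_0=\zeta|H|^2$. For small $\zeta>0$, the vector $\alpha$ is strictly admissible. All functions in (6) are then convergent power series in $\zeta$ without constant term, and

$$W_j=U_j+\sum_{i\ge0}Y_j^*\Theta_j(Z_j\Theta_j)^iY_j. \tag{13}$$

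Dividing (8) by $\det\Lambda_\alpha$ turns its left side into $\det(I-\zeta\mathbf X)$. Taking logarithms, we get

$$\sum_{i\ge1}\frac{\zeta^i}{i}\operatorname{tr}\mathbf X^i=\sum_{j=1}^J\sum_\omega\sum_{i\ge1}\frac1i\operatorname{tr}\big[(\Theta_jZ_j(\omega))^i\big]. \tag{14}$$

It is thus enough to evaluate (13) and the right side of (14) modulo $\zeta^{k+1}$.

Let $\Delta$ be a common denominator of $\tau$ and the filter coefficients, and let $\Gamma_1=\max(\Gamma,\max_i\tau_i)$. We claim that the coefficient of $\zeta^l$ in $W_j$ is a trigonometric polynomial with the following properties:

- Its degree in each variable is at most $lr$.
- Its coefficients become integers after multiplication by $\Delta^{(3j+2)l}$.
- The absolute values of its coefficients, summed over all matrix entries, add up to at most $(2\Gamma_1^3)^{(j+1)l}$.

This is clear for $j=0$. Assume it for $j-1$. The coefficients of $\zeta^l$ in $U_j,Y_j,Z_j$ then have degree at most $(lr+r)/q\le lr$, denominator dividing $\Delta^{(3j+1)l}$, and absolute sum at most $\Gamma_1^{2l}(2\Gamma_1^3)^{jl}$. By (13), the coefficient of $\zeta^l$ in $W_j$ is a sum of $2^{l-1}$ products of such coefficients, one for each way of writing $l$ as an ordered sum of positive integers. Each product contains fewer than $l$ factors $\Theta_j$. The claim follows.

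Bounds of the same form hold for the partial products in (13) and (14). Truncated series arithmetic therefore takes polynomially many operations on rationals of polynomial bit length. Finally, the sum over $\omega$ in (14) runs over a grid of side $nq^{J-j}$. It equals $(nq^{J-j})^d$ times the sum of the coefficients with exponent in $nq^{J-j}\mathbb Z^d$, so the grid need not be enumerated. ∎

## IV. Selection of the Optimal $\alpha$

The admissible set need not have a least element, so a selection requires a cost. For symmetric matrices $C\succ0$ and $D_1,\dots,D_K\succeq0$, let

$$\varphi(\alpha)=\min\Big\{t:\sum_i\alpha_iD_i\preceq tC\Big\},\qquad\varphi^*=\inf\{\varphi(\alpha):\alpha\text{ admissible}\}.$$

Matrices of size one give any nonnegative linear cost. Diagonal matrices give $\max_i\alpha_i/\beta_i$ for a target vector $\beta>0$.

The asymptotic rate is also covered. Suppose that (1) has a unique minimizer, with support $S$, and that at this minimizer no argument of the soft threshold lies exactly at the threshold. By [1, Cor. 1], the R-factor of SISTA is the spectral radius of the restriction of $I-\Lambda_\alpha^{-1}A$ to $S$. For admissible $\alpha$ this equals $1-1/\varphi(\alpha)$, where $C$ is the restriction of $A$ to $S$ and $D_i$ projects onto the entries of $S$ in subband $i$.

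*Proposition 4:* Let the filters be FIR, let the filters and $C,D_1,\dots,D_K$ be rational, and let $\delta,\epsilon\in(0,1)$ be rational.

(i) If $d=1$, a strictly admissible $\alpha$ with $\varphi(\alpha)\le\varphi^*+\delta$ can be computed in polynomial time, with polynomial dependence on $\log(1/\delta)$.

(ii) For any fixed $d$, a strictly admissible $\alpha$ with $\varphi(\alpha)\le(1+\epsilon)\varphi^*+\delta$ can be computed in polynomial time, with polynomial dependence on $1/\epsilon$ and $\log(1/\delta)$.

We use the ellipsoid method in the following form [16, Cor. 4.2.7 and Thm. 4.3.13]. Let $\mathcal K$ be a convex body in a known ball, let $f$ be a convex function, and let $\eta'>0$. In oracle-polynomial time, one can find a rational point $\xi$ within distance $\eta'$ of $\mathcal K$ such that $f(\xi)\le f(\xi')+\eta'$ for every $\xi'$ whose $\eta'$-ball lies in $\mathcal K$, provided such a $\xi'$ exists. This holds in each of two cases:

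(a) $f$ is linear and $\mathcal K$ has a separation oracle.

(b) $f$ can be evaluated to any accuracy, $\mathcal K$ has a membership oracle, and a ball inside $\mathcal K$ is known.

*Proof of Prop. 4:* The function $\varphi$ is convex, positively homogeneous and nondecreasing. Let $L=1+\operatorname{tr}(C^{-1}\sum_iD_i)$, so that $\varphi(\mathbf 1)\le L$. By (5), $0\le\varphi^*\le aL$. Put $\theta=\delta/(16aL)$.

We first show that there is a nearly optimal vector of controlled size. Take an admissible $\alpha>0$ with $\varphi(\alpha)\le\varphi^*+\theta$, and define $1/\alpha_i'=(1-\theta)/\alpha_i+\theta/a$. By the convexity of $\sigma$, the vector $\alpha'$ is admissible. Also $\alpha'_i\le\min\{\alpha_i/(1-\theta),a/\theta\}$. Hence $\bar\alpha=\alpha'+\theta\mathbf 1$ satisfies

$$\Lambda_{\bar\alpha}-A\succeq\theta I,\qquad\theta\le\bar\alpha_i\le a/\theta+1,\qquad\varphi(\bar\alpha)\le\varphi^*+5\theta aL. \tag{15}$$

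(i) Write $\xi=(t,\alpha,V_1,\dots,V_{J-1},P)$. Let $\mathcal K_\eta$ be the set of $\xi$ for which all of (12) hold with slack $\eta$ and $\sum_i\alpha_iD_i\preceq(t+\eta)C$. Fix $\eta=\theta/(8J(r+1)a)$.

By (15) and Prop. 2(ii), there is $\bar\xi\in\mathcal K_0$ with first components $\varphi(\bar\alpha)$ and $\bar\alpha$, and with $\|\bar\xi\|\le R-1$ for a computable $R$ of polynomial bit length. The constraints have coefficients of polynomial bit length. We can therefore compute $\eta'\in(0,\eta)$, also of polynomial bit length, such that moving $\xi$ by at most $\eta'$ increases the required slack by at most $\eta$.

The body $\mathcal K_\eta\cap\{\|\xi\|\le R\}$ then contains the $\eta'$-ball around $\bar\xi$. It has a polynomial time separation oracle, since symmetric Gaussian elimination either confirms that a rational matrix is positive semidefinite or finds a direction on which it is negative. Case (a), with $f=t$, returns $\xi\in\mathcal K_{2\eta}$ with $t\le\varphi(\bar\alpha)+\eta$.

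By Prop. 2(i), the component $\alpha$ of $\xi$ satisfies $\Lambda_\alpha-A\succeq-(\theta/2)I$. So $\alpha+\theta\mathbf 1$ is strictly admissible, and

$$\varphi(\alpha+\theta\mathbf 1)\le t+2\eta+\theta L\le\varphi^*+7\theta aL\le\varphi^*+\delta.$$

(ii) With $\psi$ from Prop. 3, let

$$\mathcal K=\{\alpha\in[\theta,\,2a/\theta+4]^K:\psi(1/\alpha)\le1\}.$$

This set is convex, because $\psi$ is convex and nondecreasing and each $1/\alpha_i$ is convex. Its elements are admissible, and Prop. 3 is a membership oracle for it. Since $\psi\le(1+\epsilon)\sigma$, it contains the unit ball around $(2a+1)\mathbf 1$ and the $\theta$-ball around $(1+\epsilon)\bar\alpha+\theta\mathbf 1$.

The cost $\varphi$ can be evaluated by bisection. Case (b), with $\eta'=\theta$, returns $\alpha$ within distance $\theta$ of $\mathcal K$ such that $\varphi(\alpha)\le(1+\epsilon)\varphi(\bar\alpha)+\theta L+\theta$. Then $\alpha+2\theta\mathbf 1$ is strictly admissible. By (15), its cost is at most $(1+\epsilon)\varphi^*+14\theta aL\le(1+\epsilon)\varphi^*+\delta$. ∎

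## V. Performance

We now compare the exact condition with the rules of [1]. The comparison is analytical, and we report no numerical experiments.

*Example 1:* Take one Haar stage and $H(z)=(1+z^{-1})/2$. With $s=\frac14\sin^2(\omega/2)$, Algorithm 2 gives

$$Z=2s,\qquad U=1-2s,\qquad W=1-\frac{s(2\alpha_1-1)}{\alpha_1-2s}.$$

Thus $\alpha$ is strictly admissible exactly when $\alpha_1>1/2$ and $\alpha_2>1$. Here $|Y|^2=s-4s^2$, so $\|S_{1,2}\|=1/4$, and (2) requires $\alpha_1>3/4$ and $\alpha_2>5/4$.

With more stages the gap can be unbounded. Consider an orthonormal two-channel FIR filter bank whose lowpass filter satisfies

$$\mu(\omega)=\tfrac12|G(\omega)|^2=\cos^{2p}(\omega/2)\,R(\omega), \tag{16}$$

where $p\ge1$ and $R$ is a strictly positive trigonometric polynomial with $R(0)=1$. The Daubechies filter with $p$ vanishing moments has this form [17]. We number the $K=J+1$ subbands as in Algorithm 2.

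*Proposition 5:* Under (16), there is a constant $\gamma$, depending only on $G$, with the following property. For every $J\ge1$ there exist an invertible FIR distortion $H$ and a strictly admissible $\alpha^\circ$ such that:

(i) Every admissible $\alpha$ satisfies $\alpha_i\ge\alpha_i^\circ/\gamma$ for all $i$.

(ii) Every $\alpha$ that obeys (2) satisfies $\alpha_i\ge2^{p(i-1)}\alpha_i^\circ/\gamma$ for all $i$.

(iii) Every $\alpha$ with $\operatorname{diag}(\alpha)\succeq\mathbf B$ satisfies $\frac1K\sum_i\alpha_i^\circ/\alpha_i\le\gamma/K$.

On the other hand, for any $H$ and $T$, every admissible $\alpha>0$ satisfies $\frac{K+1}{2}\operatorname{diag}(\alpha)\succeq\mathbf B$.

By (i), the vector $\alpha^\circ$ is optimal up to a constant in all subbands at once. By (iii), the steps that $\mathbf B$ can certify are on average only a fraction $O(1/J)$ of the steps $1/\alpha_i^\circ$. This includes every weighted version of the row sum rule.

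*Proof:* Let $u_i$ be the squared modulus of the equivalent filter of subband $i$, divided by its decimation factor. Then

$$u_i(\omega)=\mu(2^{i-1}\omega+\pi)\prod_{s=0}^{i-2}\mu(2^s\omega).$$

Here and below, the factor $\mu(2^{i-1}\omega+\pi)$ is omitted for $i=K$. Put $\beta_i=4^{-p(i-1)}$ and $v_i(\omega)=\sin^{2p}(\omega/2)u_i(\omega)/\beta_i$. By (16) and the double angle formula,

$$v_i(\omega)=\sin^{2p}(2^{i-2}\omega)\,\mu(2^{i-1}\omega+\pi)\prod_{s=0}^{i-2}R(2^s\omega). \tag{17}$$

Note that $\mu(2^{i-1}\omega+\pi)=\sin^{2p}(2^{i-2}\omega)R(2^{i-1}\omega+\pi)\le1$.

For $1\le i<l\le K$, let $\omega_{il}=2\pi(2^{-i}+2^{-l})$. Write $\langle\omega\rangle$ for the distance from $\omega$ to $2\pi\mathbb Z$. Then $\sum_{s\ge0}\langle2^s\omega_{il}\rangle\le4\pi$. Since $|\log R(\omega)|$ is at most a constant times $\langle\omega\rangle$, all the products of values of $R$ in (17) at $\omega_{il}$ lie between two positive constants. Furthermore, $|\sin(2^{m-2}\omega_{il})|$ is at most $\langle2^{m-1}\omega_{il}\rangle/2$ for every $m$, and it is at least $1/\sqrt2$ for $m=i$ and $m=l$. Hence there are $\gamma_1,\gamma_2>0$, depending only on $G$, such that

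$$v_i(\omega_{il})>\gamma_1,\qquad v_l(\omega_{il})>\gamma_1,\qquad\sum_{m=1}^Kv_m(\omega_{il})<\gamma_2. \tag{18}$$

Move the points $\omega_{il}$ slightly, keeping (18), so that all the points $\pm\omega_{il}$ are distinct modulo $2\pi/2^J$. Let $\chi$ be a continuous, even, $2\pi$-periodic function with values in $[0,1]$ that equals one at these points. Choose its support so small that $\sum_mv_m<\gamma_2$ there, and that no two distinct points of the support on the circle are congruent modulo $2\pi/2^J$.

Consider first the distortion $H_0(\omega)=\sqrt{\chi(\omega)}\,|\sin(\omega/2)|^p$. The condition on the support removes all aliasing terms from $X_i=H_0T_iT_i^*H_0^*$. So $X_i$ is multiplication by $\chi\beta_iv_i$ in the frequency domain. By (4), the vector $\gamma_2\beta$ is admissible for $H_0$. By (18),

$$\|T_i^*H_0^*H_0T_l\|^2=\|X_i^{1/2}X_lX_i^{1/2}\|\ge\gamma_1^2\beta_i\beta_l.$$

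This holds for $i=l$ too, since every index belongs to some pair.

Now approximate $|H_0|^2$ uniformly, to within $\gamma_1\beta_K/2$, by a strictly positive even trigonometric polynomial. By the Fejér–Riesz theorem, this polynomial is $|H|^2$ for a real FIR filter $H$, which is invertible on $\ell_2$. Since $T$ is unitary, $A$ changes by at most $\gamma_1\beta_K/2$ in norm. Hence $\alpha^\circ=2\gamma_2\beta$ is strictly admissible for $H$, and with $\gamma=4\gamma_2/\gamma_1$,

$$\|S_{i,l}\|\ge\gamma^{-1}\sqrt{\alpha_i^\circ\alpha_l^\circ}\qquad\text{for all }i,l. \tag{19}$$

Part (i) follows from (19) and $\alpha_i\ge\|S_{i,i}\|$. Part (ii) follows from (19) and $\alpha_i>\|S_{i,1}\|$. For (iii), test $\operatorname{diag}(\alpha)\succeq\mathbf B$ on the vector with entries $\sqrt{\alpha_i^\circ}/\alpha_i$. This gives

$$\sum_i\frac{\alpha_i^\circ}{\alpha_i}\ge\frac1\gamma\Big(\sum_i\frac{\alpha_i^\circ}{\alpha_i}\Big)^2,$$

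so the sum is at most $\gamma$.

For the last assertion, let $\tilde A=\Lambda_\alpha^{-1/2}A\Lambda_\alpha^{-1/2}$, so that $0\preceq\tilde A\preceq I$. Its diagonal blocks have norm at most $1$. Its other blocks are also blocks of $\tilde A-I/2$, so they have norm at most $1/2$. The symmetric matrix $(\|S_{i,l}\|/\sqrt{\alpha_i\alpha_l})_{i,l}$ therefore has row sums, and hence norm, at most $(K+1)/2$. ∎

These losses appear in the convergence rate. For the distortion of Prop. 5, let $\mathbf u$ be a unit coordinate vector in subband $i$, and take $y=HT\mathbf u+\frac\lambda2(T^*H^*)^{-1}\mathbf u$. Then $T^*H^*(y-HT\mathbf u)=\frac\lambda2\mathbf u$. So $\mathbf u$ is the unique minimizer of (1), and [1, Cor. 1] applies. For admissible $\alpha$, the R-factor is $1-\|HT\mathbf u\|^2/\alpha_i$, and its distance from one is proportional to the step $1/\alpha_i$.

The distortions in Prop. 5 are worst case constructions that depend on $J$. The proposition concerns the rules of [1], and we do not claim the same losses for the bounds of [4].

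## VI. Conclusion

For an LTI distortion and a decimated iterated filter bank, the admissible update steps of SISTA can be characterized without forming the polyphase matrix of the transform. The recursion of Prop. 1 is the simplest method to implement, and its cost for periodic signals is linear in the number of samples. For FIR filters in one dimension, the admissible set has an exact semidefinite description of polynomial size. For rational FIR filters, the costs of Section IV can be minimized in time polynomial in the number of stages.

Two questions remain open. For $d\ge2$ our running time is polynomial in $1/\epsilon$, and we do not know whether $\log(1/\epsilon)$ is possible. Props. 2–4 also rely on decimation, and they give no bound polynomial in $J$ for undecimated transforms.
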